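\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{How many training examples does a quantum\\ Slow Feature classifier need to query?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slow Feature Analysis followed by the Frobenius distance rule is a classifier that a quantum computer can apply without first extracting a model. We ask whether this saves training data, counting quantum queries that return one labeled example each. For a constant number of equally likely classes in dimension $d$, with light-tailed norms, polylogarithmic condition number and constant spectral gap, we evaluate the classifier to constant precision on $M$ random test points with $\tilde O(d^{3/4}M^{1/4})$ queries. This is optimal up to logarithmic factors for all $M$ up to a constant times $d/\log d$, already for two Gaussian classes with known means and an unknown common covariance. On our Gaussian instances the classifier has accuracy above $99.8\%$, and any quantum algorithm that reaches $51\%$ needs $\Omega((d/\log d)^{3/4}M^{1/4})$ queries. A classical algorithm needs $\Omega(d/\log d)$ examples even for one test point. The proofs rest on two general tools: a procedure that applies a data matrix to many registers at once, and an exact simulation of quantum queries by weighted classical samples.
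\end{abstract}

\section{Introduction}
A classical classifier is usually trained first and used afterwards. Quantum linear algebra makes it possible to merge the two stages. Kerenidis and Luongo \cite{KL18} do so by composing quantum Slow Feature Analysis (QSFA) with their quantum Frobenius Distance (QFD) classifier, and they suggest extracting the model only when the test set is very large. This raises a question about data rather than time. Can a quantum computer classify correctly while consulting fewer training examples than it would need to learn the model? If so, how does the cost grow with the number $M$ of test points?

Our first contribution is an algorithm that evaluates this classifier on $M$ test points with $\tilde O(d^{3/4}M^{1/4})$ queries to the training set, where $d$ is the dimension. It assumes balanced classes and light-tailed norms, and it has a polynomial overhead in the number of classes, the condition number, the inverse spectral gap and the inverse precision. Its main ingredient applies a matrix with $n$ rows and norm at most one to $D$ registers, in an arbitrary joint state, with $\tilde O(\sqrt{nD})$ row queries.

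The second contribution is a simulation theorem. If an algorithm makes $q$ quantum queries to an array of independent samples, then for every $s\ge4q$ its acceptance probability is exactly the expectation of a function of $s$ classical samples that is bounded by $e^{O(q^2/s)}$. We use this with $s$ far below $q^2$, to prove quantum lower bounds larger than the square root of the classical sample complexity.

The last contribution is a matching lower bound, for condition number $O(\log d)$ and $M$ up to a constant times $d/\log d$. It concerns the true labels of independent samples from two Gaussian classes, so it applies to every method of classification. The class means are given to the algorithm, and the whole cost comes from the unknown covariance, that is, from the whitening step.

We now describe the model. The training set is an array of $n$ independent examples $(x(i),\ell(i))$ from an unknown distribution $\mathcal D$ on $\R^d\times[K]$, with $K\ge2$. A \emph{query} is the unitary
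$$\ket{i}\ket{b}\mapsto\ket{i}\ket{b\oplus(x(i),\ell(i))},$$
where examples are written with any finite number of bits that the algorithm asks for. The test points $x_1,\dots,x_M$ are further independent samples from $\mathcal D$, given classically and without their labels. A fixed dataset is the special case where $\mathcal D$ is uniform on it and the array is a list of random indices. We count only queries, and operations that do not depend on the training set are free. Building a QRAM data structure by reading the whole training set would cost $n$ queries. Our lower bound says nothing about running times after such a preprocessing.

\paragraph{Previous work}
The running time of QSFA in \cite{KL18} contains the product of the condition number $\kappa$, a normalization parameter and a projection ratio. When the data is stored by rows, the normalization is $\norm{X}_F/\norm{X}\ge\sqrt d/\kappa$, and the projection ratio of the whitened training set is $\sqrt{d/(K-1)}$. The resulting bound is at least linear in $d$ for a single test point. A quantum-inspired version of SFA is given in \cite{CXB20}, and prediction without reading out the model was proposed for linear regression in \cite{SSP16}. Our queries are the row queries of Apers and Gribling \cite{AG23}, who compute a spectral approximation of an $n\times d$ matrix with $\tilde O(\sqrt{nd})$ of them. This too is at least $d$. In distribution-free learning, neither quantum examples nor access to the circuit preparing them removes the linear dependence on the VC dimension \cite{AdW18,SSG24}. Under the \emph{standard} Gaussian distribution, halfspaces can be learned from a sublinear number of quantum examples \cite{KNW26}. Those are superpositions without an index register, a different resource from a stored training set.

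On the algorithmic side, the closest result we know is due to Hamoudi \cite{Ham22}. He prepares $D$ copies of one $n$-dimensional state with $O(\sqrt{nD})$ queries by first storing its heavy coordinates. We also treat heavy rows separately, but ours depend on an unknown entangled input and have to be found coherently. A single black-box unitary can be applied with $O(\sqrt n)$ queries \cite{BHK26}, and mass production in terms of gates is studied in \cite{Kre23}. We simulate a sum of positive terms by amplifying its square root, as in \cite{ZS24}. Our readout combines Jordan's gradient algorithm \cite{Jor05,CHJ22} with the parallel amplitude estimation of \cite{OWY25}. A parallel readout of many expectation values also appears in \cite{WY26}.

On the side of lower bounds, sample-to-query lifting \cite{WZ23,TWZ25} simulates $q$ queries with about $q^2$ samples. It stops at the square root of the sample complexity, here $\sqrt d$. The quantum moment matching bounds of \cite{KMSS26} likewise do not exceed the square root of the input length. Our simulation uses the compressed oracle of \cite{Zha19}, a non-unitary version of the partial swap of \cite{LMR14}, and random phases in the spirit of the random purifications of \cite{TWZ25}. A non-physical version of density matrix exponentiation was used in \cite{WKHY25} to improve precision. The exponent $3/4$ is familiar as the limit for $k$-distinctness \cite{Bel12,BKT18,Bel26}. Those lower bounds are built on repeated symbols, which Gaussian data does not have. To treat many test points we use the principle, familiar from direct product theorems \cite{KSW07}, that a polynomial of low degree which is very small on one range cannot be large just outside it.

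\paragraph{Classical Slow Feature Analysis}
We state the classifier of \cite{Ber05,KL18} for a distribution with equally likely classes and $\E x=0$. Let $\mu_k$ and $B_k$ be the mean and the second moment matrix of class $k$, and put
$$B=\E\,xx^T,\qquad C=[\mu_1,\dots,\mu_K],\qquad V=B^{-1}C,\qquad G=C^TB^{-1}C .$$
For two independent points of the same random class, the derivative covariance matrix is $A=\E(x-x')(x-x')^T=2(B-CC^T/K)$. The slow features are $y(x)=W^Tx$, where $W^TBW=I$ and the columns of $W$ solve $Aw=\lambda Bw$ for the $K-1$ smallest $\lambda$. With $x'$ drawn from class $k$, the Frobenius distance is
$$F_k(x)=\frac{\E\norm{y(x')-y(x)}^2}{2\big(\E\norm{y(x')}^2+\norm{y(x)}^2\big)},$$
and $x$ receives the label that minimizes it. We call $\mathcal D$ \emph{$(\kappa,\rho)$-regular} if its classes are equally likely, $\E x=0$, and
\begin{enumerate}
\item $\kappa^{-2}I\preceq B\preceq I$;
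\item $\E\exp(\norm{x}^2/(8d))\le2$;
\item the $K-1$ largest eigenvalues of $G/K$ are at least $\rho>0$.
\end{enumerate}
Thus $\kappa$ bounds the condition number of the data, and the slow eigenvalues are separated from the others by at least $2\rho$. The second condition holds if $\norm x^2\le d$. For two Gaussian classes $\mathcal N(\pm\mu,\Sigma)$ it follows from the first.

The columns of $B^{1/2}W$ form an orthonormal basis of the range of $B^{-1/2}C$, which is the known equivalence with Fisher's discriminant \cite{KM09}. Since $C\mathbf 1=0$, this gives $WW^T=V\Gamma^{-1}V^T$, where $\Gamma=G+\mathbf 1\mathbf 1^T$ has its spectrum in $[K\rho,K]$. Expanding the square, we get
\begin{equation}\label{eq:F}
F_k(x)=\frac12-\frac{t_k}{s_k+t^T\Gamma^{-1}t},\qquad t=V^Tx,\qquad s_k=\tr(\Gamma^{-1}V^TB_kV)\ge G_{kk}\ge\rho .
\end{equation}
For two Gaussian classes the label is the sign of $\mu^TB^{-1}x$. This is the Bayes rule, because $B^{-1}\mu$ is a positive multiple of $\Sigma^{-1}\mu$.

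\paragraph{Quantum algorithms for linear algebra}
A unitary \emph{block-encodes} a matrix if the matrix is a specified block of it. Calls may be controlled or inverted, and $\tilde O$ hides factors polylogarithmic in all parameters. We use the following results.

\begin{theorem}[Matrix algebra \cite{GSLW19}]\label{thm:qsvt}
Given block-encodings of matrices, one can block-encode their submatrices, adjoints, products and averages with one call to each. Given a block-encoding of $E$, one can block-encode, up to error $\delta$,
\begin{enumerate}[(i)]
\item $\gamma E$, if $\gamma>1$ and $\norm{\gamma E}\le1/2$, with $O(\gamma\log(\gamma/\delta))$ calls;
\item $E^{-1}/(2\gamma)$, if $\gamma\ge2$ and $\norm{E^{-1}}\le\gamma$, with $O(\gamma\log(\gamma/\delta))$ calls;
\item $e^{\ii tE}$, if $E$ is Hermitian, with $O(|t|+\log(1/\delta))$ calls.
\end{enumerate}
If $H$ is Hermitian and $\norm H\le1/2$, one can block-encode $2H/\pi$ up to error $\delta$ with $O(\log(1/\delta))$ calls to $e^{\ii H}$.
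\end{theorem}

\section{Parallel access to the data matrix}\label{sec:parallel}
A test point has norm about $\sqrt d$, while its slow features have constant size. After normalization they are amplitudes of order $1/\sqrt d$, and estimating them takes about $\sqrt d$ applications of the data matrix. On a sample of about $d$ examples, each application costs about $\sqrt d$ queries. We improve on the product of these two costs by making the applications simultaneously.

Let $X\in\R^{n\times d}$ have rows $X_i$ and $\norm X\le1$. A row query returns $X_i$. Define
\begin{equation}\label{eq:H}
v_i=\tfrac12(e_i\oplus X_i)\in\R^{n+d},\qquad
H=\sum_{i=1}^nv_iv_i^T=\frac14\begin{pmatrix}I&X\\X^T&X^TX\end{pmatrix},
\end{equation}
so that $\norm H\le1/2$. When $D$ registers evolve under $H$, one query to row $i$ serves all of them. This is efficient unless many registers overlap with the same $v_i$. Such rows should be loaded in advance, but they depend on the state, which we may not measure. We therefore split the registers at random into groups of doubling size and stop each register at a random time. A row that is heavy for one group is then very likely to be named by a register of an earlier group, and it can be loaded under the control of that register.

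\begin{theorem}[Parallel access]\label{thm:mass}
Let $\norm X\le1$, $D\ge1$ and $0<\delta<1/2$. There is a quantum algorithm that implements $(e^{\ii H})^{\otimes D}$ within diamond distance $\delta$ using $\sqrt{nD}\,\polylog(n/\delta)$ row queries. The same holds for $e^{-\ii H}$, and when each copy has its own control qubit.
\end{theorem}

Sequential amplitude estimation would give a cost of $\sqrt n/\epsilon$ for precision $\epsilon$. Running it in parallel lowers this to $\sqrt{n/\epsilon}$.

\begin{corollary}[Many amplitudes]\label{cor:amp}
Let $\norm X\le1$, let $\mathcal C$ be a unitary circuit with $T\ge1$ calls to $e^{\ii H}$, and let $w_1,\dots,w_M$ be known vectors of norm at most $1$. For $0<\epsilon,\delta<1/2$, all the numbers $\mathrm{Re}\bra{w_m}\mathcal C\ket0$ can be estimated within $\epsilon$, with probability $1-\delta$, using $\tilde O(T\sqrt{n/\epsilon}\,M^{1/4})$ row queries.
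\end{corollary}

Both proofs are in Appendix \ref{app:mass}.

\section{Simulation of queries with classical examples}\label{sec:lift}
A query to an array of independent samples can be built from two reflections about a state that encodes their distribution. We cut each reflection into small rotations and obtain each rotation from one copy of the state. A unitary partial swap would do this with an error of second order. We use a linear map that makes no error at all, and whose norm exceeds one only at second order. The norms multiply, so the simulation remains meaningful long after the errors of the unitary version would have added up to one.

\begin{theorem}[Weighted simulation]\label{thm:lift}
Consider a quantum algorithm that makes $q\ge1$ queries to an array, of any length, over a finite alphabet $\Omega$. Let $P(\mathcal D)$ be its acceptance probability when the entries are independent with law $\mathcal D$. For every integer $s\ge4q$ there is a function $\phi:\Omega^s\to\R$ such that
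$$\norm\phi_\infty\le e^{320q^2/s}\qquad\text{and}\qquad P(\mathcal D)=\E_{z\sim\mathcal D^s}\,\phi(z)\quad\text{for every }\mathcal D .$$
\end{theorem}

The proof is in Appendix \ref{app:lift}. We will combine this large bound on $\phi$ with the fact that $P$ itself always lies in $[0,1]$.

\section{The quantum classifier}
The classifier keeps $\tilde O(d)$ positions of the training array, without reading them, and regards them as the rows of a matrix. Theorem \ref{thm:qsvt} turns \eqref{eq:F} into circuits of small depth, and Corollary \ref{cor:amp} reads out the slow features of all the test points together.

\paragraph*{Number of queries.} Taking $n\approx d$ and $\epsilon\approx d^{-1/2}$ in Corollary \ref{cor:amp} gives the following bound, proved in Appendix \ref{app:upper}.

\begin{theorem}[Classifier]\label{thm:upper}
Let $\mathcal D$ be $(\kappa,\rho)$-regular, let $0<\eta<1/2$, and suppose that the training set has at least $n_0=\tilde O(d)\poly(K,\kappa,1/\rho,1/\eta)$ examples. There is a quantum algorithm that makes
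$$\tilde O\big(d^{3/4}M^{1/4}\big)\cdot\poly(K,\kappa,1/\rho,1/\eta)$$
queries and outputs numbers $\overline F_k(x_m)$ with the following property. For each $m\in[M]$, with probability at least $1-\eta$ over the data and the algorithm, $|\overline F_k(x_m)-F_k(x_m)|\le\eta$ for all $k$. For two Gaussian classes $\mathcal N(\pm\mu,\Sigma)$, it also outputs labels whose expected accuracy is within $\eta$ of the Bayes accuracy.
\end{theorem}

\paragraph*{Accuracy on Gaussian data with fewer queries.} The hard instances split the coordinates into $r+1$ blocks. The label shifts the first block slightly, in a known direction. The noise that hides this shift reappears in the next block after an unknown rotation, where it is hidden by new noise, and so on. Whitening cancels the noise along the whole chain. To classify, one needs the image $u_r$ of the known direction under all $r$ rotations.

\begin{theorem}[Lower bound]\label{thm:lower}
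There are absolute constants $c_0,c_1>0$ with the following property. Let $r\ge7$ be an integer, $N=\lfloor d/(r+1)\rfloor$ and $1\le M\le c_0N^{1-6/r}$. There is a family of $(c_1r,\,0.9)$-regular distributions, each made of two Gaussian classes $\mathcal N(\pm\mu,\Sigma)$ in $\R^d$ and all with the same $\mu$, such that:
\begin{enumerate}[(i)]
\item on every member, SFA with the Frobenius distance rule has accuracy above $99.8\%$;
\item a quantum algorithm that labels $M$ test points with expected accuracy at least $51\%$ on every member makes at least $c_0M^{1/4}N^{3/4-3/(2r)}$ queries, whatever the size of the training set;
\item a classical algorithm with the same guarantee makes at least $c_0N^{1-3/r}$ queries.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. In outline, for $r\approx\log d$, a small multiple of $N$ classical examples carries exponentially little information about the spherical harmonics of high degree in $u_r$. This decay absorbs the weight in Theorem \ref{thm:lift}, so the quantum algorithm behaves like a bounded polynomial of degree about $q^2/N$ in $u_r$. Labeling $M$ points requires degree about $\sqrt{MN}$.

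Taking $r=\lceil\log_2d\rceil$, so that $N^{1/r}\le2$, we obtain the answer to our question.

\begin{corollary}\label{cor:tight}
For suitable absolute constants $c_2,c_3>0$, consider $(c_2\log d,\,0.9)$-regular pairs of Gaussian classes with a common covariance, a training set as large as in Theorem \ref{thm:upper}, and $1\le M\le c_3d/\log d$. Labeling $M$ test points with expected accuracy within one percentage point of the Bayes accuracy takes $\tilde O(d^{3/4}M^{1/4})$ quantum queries. Reaching $51\%$ on all these distributions requires $\Omega((d/\log d)^{3/4}M^{1/4})$ quantum queries, or $\Omega(d/\log d)$ classical ones.
\end{corollary}

\section{Discussion}
In the setting of Corollary \ref{cor:tight}, merging training and testing saves a polynomial amount of data. One point is classified with about $d^{3/4}$ queries. A classical description of an accurate model could be applied to any number of points, so extracting one needs $\Omega(d/\log d)$ queries. Test points should be processed in batches, since sixteen times as many cost only twice as much, up to logarithmic factors. The advantage lasts until the batch has nearly $d$ points.

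Three limitations remain. We have not optimized the number of gates or the polynomial dependence on $\kappa$. The logarithmic factors and constants are large, and we claim no gain at the dimensions of MNIST. Finally, for a large fixed $\kappa$ our lower bound has exponent $3/4-O(1/\kappa)$ in $d$. We do not know whether the exponent is exactly $3/4$ for Gaussian classes with constant condition number and constant excess error.

\appendix
\section{Parallel access to the data matrix}\label{app:mass}
Here and in Appendix \ref{app:lower} we use the classical inequalities of Markov, Nikolskii, Chebyshev and Bernstein \cite{BE95}. For a polynomial $p$ of degree at most $j$:
\begin{itemize}
\item[(P1)] $\max_{[0,1]}|p'|\le2j^2\max_{[0,1]}|p|$.
\item[(P2)] On any interval, $\max|p|$ is at most $j+1$ times the root mean square of $|p|$, and hence at most $(j+1)^2$ times the mean of $|p|$.
\item[(P3)] $\max_{[-b,b]}|p|\le(2b/a)^j\max_{[-a,a]}|p|$ for $0<a\le b$.
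\item[(P4)] $|p(z)|\le(|z|+\sqrt{1+|z|^2})^j\max_{[-1,1]}|p|\le e^{j|z|}\max_{[-1,1]}|p|$ for complex $z$.
\end{itemize}

We say that a register \emph{names} row $i$ when it is in the basis state $e_i\oplus0$, and write $\Pi_i$ for the projector on that state. The first lemma shows that overlap with $v_i$ at one time forces the register to name $i$ with comparable probability at a random time.

\begin{lemma}\label{lem:name}
Let $Q_i=\int_0^1e^{-\ii sH}\Pi_ie^{\ii sH}ds$. For every integer $J\ge1$ and every $\tau\in[0,1]$,
$$e^{-\ii\tau H}v_iv_i^Te^{\ii\tau H}\preceq128J^6\,(Q_i+4^{-J}I).$$
\end{lemma}
\begin{proof}
For a unit vector $\psi$ put $f(s)=(e_i\oplus0)^Te^{\ii sH}\psi$. By \eqref{eq:H}, $f'(\tau)=\frac\ii2v_i^Te^{\ii\tau H}\psi$, and the norm of $f$ in $L^2[0,1]$ satisfies $\norm f_2^2=\bra\psi Q_i\ket\psi$. Let $p$ be the Taylor polynomial of $f$ at $0$ of degree $J$. As $\norm H\le1/2$, both $|f-p|$ and $|f'-p'|$ are at most $2^{-J-1}$ on $[0,1]$. By (P1) and (P2),
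$$|f'(\tau)|\le4J^3\norm p_2+2^{-J-1}\le4J^3(\norm f_2+2^{-J}).$$
Hence $|v_i^Te^{\ii\tau H}\psi|^2=4|f'(\tau)|^2\le128J^6(\norm f_2^2+4^{-J})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mass}]
If $D>n$ we read the whole matrix, so let $D\le n$. Put $J=\lceil\log_2(2D)\rceil$, $\lambda=1/(256J^6)$ and $L=c\lambda^{-1}\log(n/\delta)$, where $c$ is a large constant. The schedule is Algorithm \ref{alg:mass}. If its $2J+2$ stages are performed exactly, their product is $(e^{\ii H})^{\otimes D}$ for every outcome of the random choices.

\begin{algorithm}[h]
\caption{Schedule for parallel access}\label{alg:mass}
\begin{algorithmic}[1]
\Require Row queries to $X$, and $D$ registers of dimension $n+d$.
\Ensure Each register has evolved under $H$ for time $1$.
\State For each register $a$, draw independently a uniform time $s_a\in[0,1]$ and a level $g_a\in\{0,\dots,J\}$ with $\Pr[g_a\le j]=2^{j-J}$.
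\For{$j=0,\dots,J$}
\State Evolve every register $a$ of level $j$ for time $s_a$.
\EndFor
\For{$j=J,\dots,0$}
\State Evolve every register $a$ of level $j$ for time $1-s_a$.
\EndFor
\end{algorithmic}
\end{algorithm}

A stage of level $j$ is $e^{\ii\mathbf H}$ with
$$\mathbf H=\sum_ih_i,\qquad h_i=\sum_{a:\,g_a=j}t_a\,(v_iv_i^T)^{(a)},$$
where $t_a$ is $s_a$ or $1-s_a$ and the superscript indicates the register. Let $N_i=\prod_{a:g_a<j}(I-\Pi_i^{(a)})$ be the projector on the event that no register of lower level names $i$. It commutes with all the $h_{i'}$. We replace $\mathbf H$ by
$$\widetilde{\mathbf H}=\sum_i\big((I-N_i)h_i+N_i\min(h_i,L)\big)=\mathbf H-\sum_iN_i(h_i-L)_+ .$$
Note that $0\preceq\widetilde{\mathbf H}\preceq\mathbf H\preceq(D/2)I$.

\medskip\noindent\emph{Cost of a stage.}
The registers of lower level act only as controls. In the computational basis they name a set $S$ of at most $D$ rows. We load these rows at the start of the stage and unload them at the end, with $2D$ queries. On this branch,
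$$\widetilde{\mathbf H}=\sum_{i\in S}h_i+\sum_{i\notin S}\min(h_i,L).$$
The first sum, divided by $2D$, is a known contraction and is block-encoded without further queries. For the second sum, consider
$$E=\frac1{\sqrt{nL}}\sum_{i\notin S}\ket i\otimes\sqrt{\min(h_i,L)} .$$
It is block-encoded with two queries: prepare the uniform superposition over $i\in[n]$, load row $i$, apply a unitary dilation of $\sqrt{\min(h_i,L)/L}$ (or of $0$ if $i\in S$), and unload. We have $\norm E^2\le D/(2nL)$. Theorem \ref{thm:qsvt}(i) with $\gamma=\sqrt{nL/(2D)}$ then gives
$$(\gamma E)^\dagger(\gamma E)=\frac1{2D}\sum_{i\notin S}\min(h_i,L)$$
with $\tilde O(\gamma)$ queries. Averaging the two parts block-encodes $\widetilde{\mathbf H}/(4D)$. By Theorem \ref{thm:qsvt}(iii), $e^{\ii\widetilde{\mathbf H}}$ costs $\tilde O(D\gamma)=\tilde O(\sqrt{nD})$ queries, with error as small as any fixed power of $\delta/n$.

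\medskip\noindent\emph{Error of a stage.}
Fix an input state $\Psi$, possibly entangled with a reference system. Let $\Psi_\tau$ be the state of the \emph{exact} schedule after a fraction $\tau$ of the stage under consideration. By telescoping over the stages and Duhamel's formula, this stage contributes at most
\begin{equation}\label{eq:duhamel}
\sum_i\int_0^1\norm{N_i(h_i-L)_+\Psi_\tau}\,d\tau
\end{equation}
to the error in the final vector. We have $\Psi_\tau=\bigotimes_ae^{\ii\tau_aH}\Psi$. For a fixed stage and fixed $\tau$, the time $\tau_a\in[0,1]$ depends only on $(g_a,s_a)$, and $\tau_a=s_a$ when $g_a<j$. Now $(h_i-L)_+^2\preceq D^2e^{\lambda(h_i-L)}$ and $e^{\lambda t_av_iv_i^T}\preceq I+2\lambda v_iv_i^T$. Therefore
$$\norm{N_i(h_i-L)_+\Psi_\tau}^2\le D^2e^{-\lambda L}\bra\Psi\bigotimes_aO_a\ket\Psi,\qquad
O_a=\begin{cases}I-e^{-\ii s_aH}\Pi_ie^{\ii s_aH}&g_a<j,\\ I+2\lambda e^{-\ii\tau_aH}v_iv_i^Te^{\ii\tau_aH}&g_a=j,\\ I&g_a>j.\end{cases}$$
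The $O_a$ are positive semidefinite, independent and identically distributed, so $\E\bigotimes_aO_a=(\E O_1)^{\otimes D}$. By Lemma \ref{lem:name} and the choice of $\lambda$,
$$\E O_1\preceq I-\Pr[g_1<j]\,Q_i+\Pr[g_1=j]\,(Q_i+4^{-J}I).$$
For $j\ge1$ the two probabilities are equal and $Q_i$ cancels. For $j=0$ we use $\Pr[g_1=0]\le1/(2D)$ and $Q_i\preceq I$. In both cases $\E O_1\preceq(1+1/D)I$, so $(\E O_1)^{\otimes D}\preceq eI$.

The expectation of \eqref{eq:duhamel} is thus at most $2nDe^{-\lambda L/2}$. For $c$ large, the sum over all stages is at most $\delta/4$. This holds for every $\Psi$, which proves the bound on the diamond distance.

The proof for $-H$ is the same. To obtain controls, append a zero column to $X$. This adds a basis state on which $H$ vanishes. Before and after the evolution, swap each register whose control is $0$ with an ancilla in that state.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:amp}]
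Write $\beta_m=\mathrm{Re}\bra{w_m}\mathcal C\ket0$. Let $Q$ be the least odd integer above $2\pi/\epsilon$, and let $D=\lceil30Q\sqrt M\rceil$. Prepare the uniform superposition over the integer vectors $\xi\in(-Q/2,Q/2)^M$. The vector $w_\xi=\sum_m\xi_mw_m$ satisfies $\E\norm{w_\xi}^2\le MQ^2/12$. Hence $\norm{w_\xi}\le D$ except for a fraction $10^{-4}$ of the $\xi$, and for those we redefine $w_\xi=0$.

Controlled on $\xi$, the number $\theta_\xi=\mathrm{Re}\bra{w_\xi}\mathcal C\ket0/D$ is block-encoded, as a $1\times1$ matrix, with one call to $\mathcal C$ and one to its inverse. By Theorem \ref{thm:qsvt}(iii), $O(\log D)$ such calls produce the phase $e^{\ii\theta_\xi}$ and restore the workspace, with error $1/(100D)$ in the state. We run $D$ copies of this circuit in step, on separate workspaces, all controlled on the same $\xi$. They form $O(T\log D)$ layers of $D$ parallel calls to $e^{\pm\ii H}$. We implement each layer by Theorem \ref{thm:mass}, with fresh randomness and total error $1/100$.

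The result is within trace distance $0.04$ of $\bigotimes_mQ^{-1/2}\sum_{\xi_m}e^{\ii\xi_m\beta_m}\ket{\xi_m}$. By the usual analysis of phase estimation, a Fourier measurement returns each $\beta_m$ within $2\pi/Q\le\epsilon$ with probability at least $8/\pi^2-0.04>3/4$. We take medians over $O(\log(M/\delta))$ runs. The total cost is $\tilde O(T\sqrt{nD})$.
\end{proof}

\section{Simulation of queries with classical examples}\label{app:lift}
\begin{proof}[Proof of Theorem \ref{thm:lift}]
Defer all measurements. Replace each cell of the array by a quantum register in the state $\ket\psi=\sum_{z\in\Omega}e^{\ii\theta_z}\sqrt{\mathcal D(z)}\ket z$. Queries use the cells only as controls in the computational basis, so the acceptance probability is $P(\mathcal D)$ for every choice of the phases $\theta_z$.

Add to each cell a basis state $\ket\bot$, on which a query does nothing, and put
$$\ket\chi=(\ket\bot-\ket\psi)/\sqrt2,\qquad R=I-2\ket\chi\!\bra\chi .$$
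The reflection $R$ exchanges $\ket\bot$ and $\ket\psi$. Conjugate the whole computation by $R$ on every cell. The cells now start in $\ket\bot$, and the algorithm's own operations do not change. Each query is preceded and followed by $R$ on the addressed cell, which can be done by swapping that cell to a fixed position. Writing the acceptance probability as $\bra0U^\dagger\Pi U\ket0$, we see that $P(\mathcal D)$ is a matrix entry of a product of $4q$ factors $R$ and of contractions that do not depend on $\chi$.

Let $\nu=\lfloor s/(4q)\rfloor\ge s/(8q)$. On a cell and one auxiliary register define
$$T=I+(e^{\ii\pi/\nu}-1)\,\mathrm{SWAP}.$$
Contracting the auxiliary register with $\chi$ on both sides gives
$$(I\otimes\bra\chi)\,T\,(I\otimes\ket\chi)=I+(e^{\ii\pi/\nu}-1)\ket\chi\!\bra\chi,$$
whose $\nu$-th power is exactly $R$. The operator $T$ is normal with eigenvalues $e^{\ii\pi/\nu}$ and $2-e^{\ii\pi/\nu}$, so $\norm T^2=5-4\cos(\pi/\nu)\le e^{2\pi^2/\nu^2}$. Replace each $R$ by $\nu$ factors $T$, each with its own auxiliary register. With $s'=4q\nu\le s$ we obtain an operator $\Phi$, independent of $\chi$, such that
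$$P(\mathcal D)=\bra\chi^{\otimes s'}\Phi\ket\chi^{\otimes s'},\qquad\norm\Phi\le e^{4\pi^2q/\nu}\le e^{320q^2/s}.$$

Now average over independent uniform phases. For a histogram $\sigma$ of $s'$ symbols from $\Omega\cup\{\bot\}$, let $\ket\sigma$ be the normalized uniform superposition of the strings with that histogram. Distinct histograms differ on $\Omega$, so the average removes all cross terms, and
$$P(\mathcal D)=\sum_\sigma\Pr[\sigma]\bra\sigma\Phi\ket\sigma .$$
Here $\sigma$ is the histogram of $s'$ independent samples from $\mathcal D$, each replaced by $\bot$ with probability $1/2$. Define $\phi(z)$ as the average of $\mathrm{Re}\bra\sigma\Phi\ket\sigma$ over these replacements in $z_1,\dots,z_{s'}$.
\end{proof}

\section{The quantum classifier}\label{app:upper}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
We write $\mathcal P$ for polynomials in $K$, $\kappa$ and $1/\rho$, which may change from line to line. The parameter $\epsilon\le1/\mathcal P$ is fixed at the end.

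\medskip\noindent\emph{Sampling.}
To an example $(x,\ell)$ associate $\hat x=e_\ell\otimes(x,1)\in\R^{K(d+1)}$. Then
$$S=\E\,\hat x\hat x^T=\bigoplus_k\frac1K\begin{pmatrix}B_k&\mu_k\\\mu_k^T&1\end{pmatrix}.$$
The blocks are positive semidefinite and add up to $B\oplus1$, so $\norm S\le1$. By the second regularity condition, there is $d'=O(d\log(d/\epsilon))$ with $\E[\norm{\hat x}^2\mathbf 1(\norm{\hat x}^2>d')]\le\epsilon$. We replace $\hat x$ by $0$ when $\norm{\hat x}^2>d'$. Let $\widetilde S$ be the average of $\hat x\hat x^T$ over the first $n_0$ examples. By the matrix Bernstein inequality \cite{Tro12},
$$\Pr\big[\|\widetilde S-\E\widetilde S\|>\epsilon\big]\le2K(d+1)\,e^{-n_0\epsilon^2/(3d')}.$$
With $n_0=\tilde O(d/\epsilon^2)$ and enough bits per example, $\|\widetilde S-S\|\le3\epsilon$ with probability at least $1-\epsilon$. Assume from now on that this holds.

Define $\widetilde B_k$, $\widetilde C$, $\widetilde B$, $\widetilde V$ and $\widetilde G$ from the blocks of $\widetilde S$ by the formulas that give $B_k$, $C$, $B$, $V$ and $G$ from $S$. Then $\widetilde B\succeq I/(2\kappa^2)$, and each of these matrices is within $\mathcal P\epsilon$ of its exact value in operator norm. The test points are independent of $\widetilde S$ and $B\preceq I$, so
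$$\E_{x_m}\|(\widetilde V-V)^Tx_m\|^2\le\|\widetilde V-V\|_F^2\le\mathcal P\epsilon^2 .$$
By Markov's inequality, $\|(\widetilde V-V)^Tx_m\|\le\mathcal P\epsilon/\sqrt\eta$ except with probability $\eta/2$.

\medskip\noindent\emph{Estimation.}
Let $X$ have the $n_0$ rows $\hat x/\sqrt{2n_0}$. Then $\norm X\le1$, a row query costs two queries, and $\widetilde S/8$ is a block of the matrix $H$ in \eqref{eq:H}. By Theorem \ref{thm:qsvt} we can block-encode $H$ up to a constant factor, then the blocks of $\widetilde S$, then $\widetilde B$ and its inverse, and finally
$$\widetilde V/\alpha,\qquad\widetilde G/\alpha,\qquad\widetilde V^T\widetilde B_k\widetilde V/\alpha$$
for a known $\alpha\le\mathcal P$. For error $\epsilon'=\epsilon/(2\alpha\sqrt{d'})$, these circuits make $\tilde O(\mathcal P)$ calls to $e^{\ii H}$.

A test point has $\norm{x_m}^2>d'$ with probability at most $\epsilon$, and we give up on such points. For each column of $\widetilde V$, we apply Corollary \ref{cor:amp} with the vectors $x_m/\sqrt{d'}$ and precision $\epsilon'$. We estimate the entries of the $K\times K$ matrices in the same way. With probability $1-\epsilon$, all entries of $\widetilde V^Tx_m$, $\widetilde G$ and $\widetilde V^T\widetilde B_k\widetilde V$ are obtained within $\epsilon$. The number of queries is
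$$\tilde O\big(\mathcal P\sqrt{n_0/\epsilon'}\,M^{1/4}\big)=\tilde O\big(\mathcal P\,\epsilon^{-3/2}d^{3/4}M^{1/4}\big).$$

\medskip\noindent\emph{Error parameters.}
We symmetrize the estimated matrices and substitute the estimates in \eqref{eq:F}. Consider the convex region where $s_k\ge\rho/2$ and the spectrum of $\Gamma$ lies in $[K\rho/2,2K]$. It contains the exact and the estimated values. On it the denominator in \eqref{eq:F} is at least $\rho(1+\norm t^2)/(2K)$, so the derivatives of $F_k$ with respect to $t$, $s_k$ and $\Gamma$ are bounded by $\mathcal P$, uniformly in $t$. The error in $F_k(x_m)$ is therefore at most $\mathcal P\epsilon/\sqrt\eta$, except with probability $\eta/2+3\epsilon$. Taking $\epsilon=\eta^{3/2}/\mathcal P$ proves the first claim. It also makes the error in $t$ at most $\eta$.

For two Gaussian classes, we output the sign of the estimate of $t=\mu^TB^{-1}x$. Put $g=\mu^TB^{-1}\mu\ge\rho$. Within a class, $t$ is Gaussian with mean $\pm g$, so its density on $[-g/2,g/2]$ is at most $1/g$, whatever its variance. If we run the algorithm with $\eta\rho/3$ in place of $\eta$, the output differs from the Bayes rule with probability at most $\eta\rho/3+2\eta/3\le\eta$.
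\end{proof}

\section{Accuracy on Gaussian data}\label{app:lower}
In this section we prove Theorem \ref{thm:lower}. Labels are $\pm1$. Put $\gamma=1/20000$, and fix a constant $\delta\in(0,1/2)$ so small that $\Lambda=40/\sqrt\delta$ satisfies
\begin{equation}\label{eq:delta}
2\delta\ln(e^2\Lambda)\le\gamma .
\end{equation}
After $\delta$ we choose a large constant $M_0$, and after $M_0$ a small constant $c_0$.

\medskip\noindent\emph{The instances.}
Let $U_1,\dots,U_r$ be orthogonal $N\times N$ matrices. Put $u_0=e_1$, $u_t=U_tu_{t-1}$ and $\epsilon=\sqrt{\delta/(8r)}$. On $(\R^N)^{r+1}$ define
\begin{align*}
\mathcal L(g_0,\dots,g_{r-1},h)&=\big(g_0,\ g_1-U_1g_0,\ \dots,\ g_{r-1}-U_{r-1}g_{r-2},\ \tfrac\epsilon3h-U_rg_{r-1}\big),\\
\omega&=(\epsilon u_0,\dots,\epsilon u_{r-1},3u_r).
\end{align*}
An example with label $\ell$ is $x=\frac13\mathcal L\zeta$, where the \emph{latent vector} $\zeta$ has law $\mathcal N(\ell\omega,I)$. The remaining $d-(r+1)N$ coordinates are independent standard Gaussians and play no role. Since $\mathcal L\omega=(\epsilon e_1,0,\dots,0)$, the class means do not depend on the $U_t$.

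We have $\norm{\mathcal L}\le2$, so $B\preceq I$. The first $r$ block rows of $\mathcal L^{-1}$ have norm at most $r$, and the last has norm $3\sqrt{r+1}/\epsilon$. Hence $\kappa=O(r)$. Also $\mu^TB^{-1}\mu=\norm\omega^2/(1+\norm\omega^2)\ge0.9$. The Bayes accuracy is the probability that a standard Gaussian is below $\norm\omega\ge3$, which exceeds $0.998$. This proves regularity and part (i).

\medskip\noindent\emph{What classical examples reveal.}
From now on the $U_t$ are independent and Haar distributed. A \emph{pair} for $U_t$ is $(g,U_tg)$, with $g$ a fresh standard Gaussian vector. A labeled example can be generated from one pair for each $U_t$ and independent randomness.

We use the following standard facts \cite{DX13}, with the uniform probability measure on the sphere of $\R^N$. The spherical harmonics of degree $j$ form an irreducible representation $\mathcal H_j$ of $O(N)$. Its dimension $D_j$ lies between $b_j=\binom{N+j-2}{j}$ and $2b_j$, and $\norm Y_\infty\le\sqrt{D_j}\norm Y_2$ for $Y\in\mathcal H_j$. If $Z_j$ is the Gegenbauer polynomial normalized by $Z_j(1)=1$, then $Z_j(\langle u,\cdot\rangle)\in\mathcal H_j$. By the Funk--Hecke formula, for real $Y\in\mathcal H_j$ and unit vectors $u,u'$ with a rotation invariant joint law,
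\begin{equation}\label{eq:FH}
\E\,Y(u)Y(u')=\norm Y_2^2\;\E\,Z_j(\langle u,u'\rangle).
\end{equation}

\begin{lemma}\label{lem:harm}
Let $k=\lfloor(N-1)^{1-3/r}\rfloor$, and let $\Delta\ge0$ be an integer with $\Delta+1\le(N-2)/8$. Let $\phi$ be a real function of $k$ pairs for each $U_t$, with $|\phi|\le e^\Delta$. Then $f(u)=\E[\phi\mid u_r=u]$ is almost everywhere within $e^{-\Delta}$ of a polynomial of degree at most $\Delta$.
\end{lemma}
\begin{proof}
The pairs determine $U_t$ on a uniformly random subspace of dimension $k$. Let $W_t$ be Haar distributed in the group that fixes this subspace pointwise. Given the pairs, the matrices $U_t'=U_tW_t$ form an independent copy of the $U_t$. Put $u_0'=u_0$ and $u_t'=U_t'u_{t-1}'$. Then
$$\langle u_t,u_t'\rangle=\langle u_{t-1},W_tu_{t-1}'\rangle,$$
and $W_t$ is independent of $(u_{t-1},u_{t-1}')$.

For a fixed subspace, the average action of $W_t$ on $\mathcal H_j$ is the projector on the invariant harmonics. The invariant polynomials are freely generated by $k$ linear forms and the squared norm. A homogeneous polynomial of degree $j$ is uniquely a harmonic plus the squared norm times a polynomial of degree $j-2$, so this projector has rank $a_j=\binom{k+j-1}{j}$. By Schur's lemma, its average over the subspace is the scalar $\lambda_j=a_j/D_j$. Induction on $t$ gives $\E Z_j(\langle u_r,u_r'\rangle)=\lambda_j^r$.

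The joint law of $(u_r,u_r')$ is rotation invariant. For $Y\in\mathcal H_j$, the Cauchy--Schwarz inequality and \eqref{eq:FH} give
$$|\E\,\phi\,Y(u_r)|^2\le e^{2\Delta}\,\E\big[\E[Y(u_r)\mid\text{pairs}]^2\big]=e^{2\Delta}\,\E\,Y(u_r)Y(u_r')=e^{2\Delta}\lambda_j^r\norm Y_2^2 .$$
So the component $f_j$ of $f$ in $\mathcal H_j$ satisfies $\norm{f_j}_\infty\le e^\Delta\sqrt{2b_j}\,(a_j/b_j)^{r/2}$.

The inequality $1+(k-1)v\le(1+(N-2)v)^{1-3/r}$ holds at $v=0$ and $v=1$, hence on $[0,1]$ by concavity. Multiplying it over $v=1,\frac12,\dots,\frac1j$ gives $a_j\le b_j^{1-3/r}$. Thus $\norm{f_j}_\infty\le\sqrt2\,e^\Delta/b_j$. The series of the $1/b_j$ telescopes:
$$\sum_{j>\Delta}\frac1{b_j}=\frac{N-2}{N-3}\binom{\Delta+N-2}{\Delta+1}^{-1}\le2\cdot8^{-\Delta-1}.$$
Since $e^2<8$, we conclude that $\sum_{j>\Delta}\norm{f_j}_\infty\le e^{-\Delta}$.
\end{proof}

\noindent\emph{Parameters.}
Suppose that an algorithm with $q$ queries has expected accuracy at least $51\%$. If $M<M_0$, we run it on $\lceil M_0/M\rceil$ batches, which multiplies $q$ and $M$ by at most $M_0$. So we may assume $M_0\le M\le c_0M_0N^{1-6/r}$. With $k$ as in Lemma \ref{lem:harm}, put
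$$J=\lceil\delta M\rceil,\qquad a=\sqrt{J/N},\qquad b=5\sqrt{M/N},\qquad\Delta=\Big\lfloor\frac J{e^2\Lambda b}\Big\rfloor,\qquad s=k-M .$$
For $M_0$ large and then $c_0$ small, we have $\Delta=\Theta(\sqrt{MN})$, $s=\Theta(N^{1-3/r})$ and
$$4\le J\le2\delta M,\qquad a\le b\le\tfrac12,\qquad J\ln(e\Lambda)\le\Delta\le\min\big(s,\tfrac{N-2}8-1\big).$$
We will reach a contradiction if the algorithm is quantum and $q\le\sqrt{s\Delta/320}$, or if it is classical and $q\le s$. This proves (ii) and (iii). In both cases the following holds.
\begin{itemize}
\item[$(*)$] For fixed test points, the probability of any set of outputs is the expectation of a function of $s$ classical examples. This function is bounded by $e^\Delta$ and does not depend on the $U_t$.
\end{itemize}
In the quantum case this is Theorem \ref{thm:lift}, as $\Delta\le s$ implies $4q\le s$. In the classical case the algorithm sees at most $s$ independent examples.

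\medskip\noindent\emph{Three experiments.}
Draw the $U_t$, the training set and uniform test labels $\ell_1,\dots,\ell_M$. Give the latent vector of test point $m$ identity covariance and mean
$$0\ \text{ under }\mathbb P_0,\qquad\ell_m(0,\dots,0,3u_r)\ \text{ under }\mathbb P_1,\qquad\ell_m\omega\ \text{ under }\mathbb P_2 .$$
The true experiment is $\mathbb P_2$. Let $o_m$ be the predicted labels, and let $\mathcal E$ be the event $\sum_mo_m\ell_m\ge M/100$. The assumption on the accuracy gives $\mathbb P_2(\mathcal E)\ge1/100$. Under $\mathbb P_0$ the predictions are independent of the labels, so $\mathbb P_0(\mathcal E)\le e^{-\gamma M}$ by Hoeffding's inequality.

Let $h_m$ be the last block of the latent vector of test point $m$, and put
$$\bar h=M^{-1/2}\sum_m\ell_mh_m,\qquad R=\|\bar h\|,\qquad z=\langle u_r,\bar h\rangle/R .$$
Under $\mathbb P_1$ and $\mathbb P_2$, the vector $\bar h$ is $3\sqrt Mu_r$ plus an independent standard Gaussian. As $M$ and $N$ are large, the event $\mathcal F=\{|z|\le b\}$ has $\mathbb P_2$-probability at least $1-1/200$. Hence
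\begin{equation}\label{eq:true}
\mathbb P_2(\mathcal E\cap\mathcal F)\ge1/200 .
\end{equation}
The likelihood ratio $d\mathbb P_1/d\mathbb P_0=\exp(3\sqrt MRz-9M/2)$ depends only on $(R,z)$. The conditional probability $\Theta(R,z)=\Pr[\mathcal E\mid R,z]$ is therefore the same under $\mathbb P_0$ and $\mathbb P_1$. Statements about it are meant almost everywhere.

\medskip\noindent\emph{The conditional probability has low degree.}
Work under $\mathbb P_0$ and fix all the $\ell_m$ and $h_m$, which are independent of the $U_t$. Each test point is then generated from one pair for each $U_t$. By $(*)$, the probability of $\mathcal E$ given the $U_t$ is the expectation of a function of $s+M=k$ pairs for each $U_t$, bounded by $e^\Delta$. By Lemma \ref{lem:harm}, the probability of $\mathcal E$ given $u_r$ is within $e^{-\Delta}$ of a polynomial in $u_r$ of degree at most $\Delta$.

Averaging such a polynomial over the rotations that fix $\bar h$ gives a polynomial in $z$ of degree at most $\Delta$. As $z$ is independent of the $\ell_m$ and $h_m$, we may then average over them with $R$ fixed. So for each $R$ there is a polynomial $p$ of degree at most $\Delta$ with $|\Theta(R,z)-p(z)|\le e^{-\Delta}$ on $[-1,1]$. In particular $|p|\le2$ there.

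\medskip\noindent\emph{The conditional probability is small on $\mathcal F$.}
By (P4) and Cauchy's estimate on the circle of radius $j/\Delta$, the coefficient of $z^j$ in $p$ is at most $2(e\Delta/j)^j$ in absolute value. Let $p_0$ be the part of $p$ of degree below $J$. Since $e\Delta b/J\le1/(e\Lambda)$, for $|z|\le b$ we have
\begin{equation}\label{eq:taylor}
|\Theta(R,z)-p_0(z)|\le e^{-\Delta}+2\sum_{j\ge J}(e\Lambda)^{-j}\le5(e\Lambda)^{-J}.
\end{equation}
By (P2) and (P3), with $2b/a\le10/\sqrt\delta$ and $J^2\le4^J$,
\begin{equation}\label{eq:remez}
\max_{[-b,b]}|p_0|\le\Lambda^J\,\frac1{2a}\int_{-a}^a|p_0(z)|\,dz .
\end{equation}
Under $\mathbb P_0$, the variable $z$ is independent of $R$ and is a coordinate of a uniform unit vector. Its density is at least $\frac14\sqrt N(1-z^2)^{N/2}$, which on $[-a,a]$ is at least $\frac14\sqrt Ne^{-J}\ge e^{-J}/(2a)$. Put $\Theta^*(R)=\operatorname{ess\,sup}_{|z|\le b}\Theta(R,z)$. Then \eqref{eq:taylor} and \eqref{eq:remez} give
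$$\Theta^*(R)\le10e^{-J}+(e\Lambda)^J\,\mathbb P_0(\mathcal E\mid R).$$
By \eqref{eq:delta} and $J\le2\delta M$ we have $(e\Lambda)^Je^{-\gamma M}\le e^{-J}$. Therefore
\begin{equation}\label{eq:null}
\E_0\,\Theta^*\le11e^{-\delta M}.
\end{equation}

\noindent\emph{Return to the true experiment.}
Consider the likelihood ratio between the laws of $\bar h$ under $\mathbb P_1$ and $\mathbb P_0$. Its second moment is $\E\exp(9M\langle u,u'\rangle)\le\exp(81M^2/(2N))$, where $u$ and $u'$ are independent uniform unit vectors. Since $0\le\Theta^*\le1$, the Cauchy--Schwarz inequality gives
$$\mathbb P_1(\mathcal E\cap\mathcal F)^2\le(\E_1\Theta^*)^2\le e^{81M^2/(2N)}\,\E_0\Theta^* .$$
Given the $U_t$ and the labels, $\mathbb P_2$ is obtained from $\mathbb P_1$ by a Gaussian shift of squared length $Mr\epsilon^2=\delta M/8$. Its likelihood ratio has second moment $e^{\delta M/8}$, so
$$\mathbb P_2(\mathcal E\cap\mathcal F)^2\le e^{\delta M/8}\,\mathbb P_1(\mathcal E\cap\mathcal F).$$
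For $c_0$ small we have $81M/(2N)\le\delta/4$. Combining the last two displays with \eqref{eq:true} and \eqref{eq:null}, we get
$$200^{-4}\le11\exp\Big(\frac{\delta M}4+\frac{\delta M}4-\delta M\Big)=11e^{-\delta M/2}.$$
This is false for $M\ge M_0$, which completes the proof of Theorem \ref{thm:lower}. \qed

\end{document}
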